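# Estimating a matrix with ordered rows and columns when the weights are not of rank one

Claude

*Autonomous unpublished manuscript*

**Abstract:** Teoh, Nyska, Wormser and Peddada (2008) estimate an order-restricted matrix by alternating column and row operations, and show that one cycle suffices when the weights have rank one. We determine how far this condition can be relaxed for independent normal observations whose known precisions are the weights, with a simple order on rows and columns. One cycle suffices for all data exactly when the weight matrix is reverse regular of order two. For all other weights, the algorithm fails to stop with positive probability. For reverse regular weights, some estimator obeying the restrictions has, in every cell, mean squared error within an absolute constant factor of the unrestricted variance. At rank two there is no such constant, whatever estimator is used. Over $I\times J$ weight matrices of rank at most $r$, where $r\ge2$, whose entries differ by a factor of at most $\Lambda$, the worst-case value of the best attainable factor is
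$$\left(\tfrac12+o(1)\right)\log\min\{I,\ J,\ \sqrt\Lambda,\ r\log(e\Lambda)\}$$
as the minimum tends to infinity. The weighted block max-min estimator attains this value.

## 1. Introduction

When a response is measured at ordered levels of two factors, such as dose and duration of exposure, its means form an $I\times J$ matrix $\theta$ that may be known to increase along rows and columns. An investigator would like the reported table to obey these restrictions. Since individual cells are of interest, no cell should be estimated much less accurately than it is by its own sample mean, the unrestricted maximum likelihood estimator (UMLE).

For a single ordered factor with independent normal observations, the two requirements are compatible for all sample sizes. Lee [10] proved that the restricted maximum likelihood estimator (RMLE) reduces the mean squared error of every component, and Kelly [9] strengthened this to stochastic domination. Under other restrictions the RMLE can do poorly in a component (Lee [11], Hwang and Peddada [6]). This led Hwang and Peddada [6] and Chaudhuri and Perlman [2] to construct alternatives.

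Partly for the same reason, Teoh et al. [14] proposed to estimate a matrix by smoothing its columns and rows in turn, in the spirit of Dykstra and Robertson [4]. Their Theorem 2.1 shows that one cycle is enough if the weights have rank one, as in a balanced design. It is natural to ask which other designs share this property, and whether a better estimator could handle the rest without a serious loss in any cell.

Risk bounds for ordered matrices were obtained for least squares by Chatterjee et al. [1], and for block estimators by Fokianos et al. [5] and Deng and Zhang [3]. These bounds use a common variance or a common bound on the variances. They do not compare the error in a cell with that cell's own variance when the design is unbalanced.

We answer both questions for normal data with known precisions and a simple order on rows and columns. Section 2 characterizes the weights for which one cycle suffices. Section 3 constructs designs, of rank as low as two, on which every restricted estimator has a large relative error in some cell. Section 4 proves a matching upper bound, so that the worst-case loss is known, with its leading constant, in terms of the dimensions, rank and imbalance of the design. Section 5 shows that the RMLE and the estimator of [14] can lose far more. Section 6 contains some concluding comments.

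## 2. Convergence of the row and column algorithm

### 2.1. Notations and a brief review

For cells $x=(i,j)$ and $y=(i',j')$, write $x\preceq y$ if $i\le i'$ and $j\le j'$. Let
$$\Theta=\{\theta\in\mathbb R^{I\times J}:\theta_x\le\theta_y\text{ whenever }x\preceq y\}.$$
The UMLE $X$ has independent entries $X_x\sim N(\theta_x,1/w_x)$, where $\theta\in\Theta$ and the positive matrix $W=(w_x)$ is known. With a common error variance, $W$ is proportional to the matrix of sample sizes.

A *restricted estimator* is any estimator $\delta$ with values in $\Theta$. Define
$$R(\delta,W)=\sup_{\theta\in\Theta}\max_x\,w_x\,E_\theta(\delta_x-\theta_x)^2,\qquad \kappa(W)=\inf_{\delta\text{ restricted}}R(\delta,W).$$
The UMLE, which is not restricted, has $R=1$. If $I=1$, then $\kappa(W)\le1$ by Lee [10]. Multiplying $W$ by a positive constant does not change $\kappa(W)$.

The *imbalance* of $W$ is $\max_xw_x/\min_xw_x$. Let $\mathcal W(I,J,\Lambda,r)$ be the set of positive $I\times J$ matrices with imbalance at most $\Lambda$ and rank at most $r$, and put
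$$K=\min\{I,\ J,\ \sqrt\Lambda,\ r\log(e\Lambda)\}.\tag{2.1}$$
We also use the largest cross-product ratio
$$\Gamma(W)=\max_{i\le i',\ j\le j'}\frac{w_{ij}\,w_{i'j'}}{w_{ij'}\,w_{i'j}}\ \ge 1.$$
The condition $\Gamma(W)=1$ says that no $2\times2$ minor of $W$ is positive. Such a matrix is called *reverse regular of order two* (Karlin [8]). Examples are all positive matrices of rank one, and $w_{ij}=i+j$.

Two standard facts about the isotonic regression $f$ of a vector $y$ with weights $w$ will be needed (Robertson et al. [12], Chapter 1). First,
$$f_j=\max_{s\le j}\min_{p\ge j}\frac{\sum_{t=s}^pw_ty_t}{\sum_{t=s}^pw_t}.\tag{2.2}$$
Second, $\sum_{t\le p}w_t(y_t-f_t)\ge0$ for all $p$, with equality when $p$ ends a level set of $f$.

Let $\mathfrak C_W$ and $\mathfrak R_W$ apply (2.2) to every column and to every row, respectively, with weights taken from $W$. The algorithm of Teoh et al. [14] iterates $\mathfrak R_W\circ\mathfrak C_W$ from $X$ to obtain $\tilde\theta_1$, and iterates $\mathfrak C_W\circ\mathfrak R_W$ to obtain $\tilde\theta_2$. It reports $(\tilde\theta_1+\tilde\theta_2)/2$.

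### 2.2. The weights for which one cycle suffices

The only obstruction already appears in a $2\times2$ matrix.

**Example 2.1.** Let $I=J=2$ and $w_{11}w_{22}>w_{12}w_{21}$. Put
$$\alpha_i=\frac{w_{i1}}{w_{i1}+w_{i2}},\qquad \beta_j=\frac{w_{1j}}{w_{1j}+w_{2j}},$$
so that $\alpha_1>\alpha_2$ and $\beta_1>\beta_2$. Suppose both rows of $X$ equal $(p,q)$ with $p>q$.

The first column operation does nothing. The row operation makes the rows constant, with values satisfying $m_1-m_2=(\alpha_1-\alpha_2)(p-q)>0$. The next column operation makes both rows equal to a vector $(p',q')$ with $p'-q'=(\beta_1-\beta_2)(m_1-m_2)>0$. The pattern repeats forever, and no iterate lies in $\Theta$.

The same holds for all data sufficiently near $X$. Indeed, by continuity the first row operation still pools both rows and gives $m_1>m_2$.

**Theorem 2.1.** *Let $W$ be a positive matrix.*

*(a) If $\Gamma(W)=1$, then $(\mathfrak R_W\circ\mathfrak C_W)(X)$ and $(\mathfrak C_W\circ\mathfrak R_W)(X)$ lie in $\Theta$ for all $X$. Thus the algorithm stops after one cycle.*

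*(b) If $\Gamma(W)>1$, there is a nonempty open set of matrices $X$ for which no iterate of $\mathfrak R_W\circ\mathfrak C_W$ lies in $\Theta$.*

*Proof.* (a) Let $y\le y'$ be consecutive rows of $\mathfrak C_W(X)$, with weights $w_t$ and $h_tw_t$. Since $\Gamma(W)=1$, the positive sequence $h_t$ is nonincreasing. Let $f$ and $f'$ be the two row fits. Fix $j$, and let $s$ be the first index with $f_s=f_j$. For every $p\ge s$,
$$\sum_{t=s}^pw_t(y_t-f_j)\ge\sum_{t=s}^pw_t(y_t-f_t)\ge0.$$
Summation by parts gives $\sum_{t=s}^ph_tw_t(y_t-f_j)\ge0$. This remains true with $y'$ in place of $y$, so $f'_j\ge f_j$ by (2.2). Hence the row operation preserves the column order. The other composition is handled by transposition.

(b) Each cross-product ratio is a product of ratios of adjacent $2\times2$ blocks. Hence some adjacent block satisfies the condition of Example 2.1. Give that block entries in $(0,1)$ from the open set of the example.

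Call a cell *early* if it is in a row before the block, or in one of the block's rows and to its left. Call the other cells outside the block *late*. Give early cells values below $0$ and late cells values above $1$, strictly increasing along rows and columns. These conditions define an open set. On it, each operation leaves the outside cells unchanged and acts on the block as in Example 2.1. □

**Remark 2.1.** The open set in (b) has positive probability under every $\theta$. There is no design for which a finite number of cycles always suffices but one cycle does not.

## 3. A lower bound for all restricted estimators

Suppose $I,J\ge2k$. Within the square $\mathcal Q=\{1,\dots,2k\}^2$ define
$$\mathcal A=\{i+j=k+1\},\qquad \mathcal B=\{i+j=3k+1\},\qquad \mathcal D=\{k+1<i+j<3k+1\}.$$
The sets $\mathcal A$ and $\mathcal B$ have $k$ cells each, and $u\preceq v$ for all $u\in\mathcal A$ and $v\in\mathcal B$. A restricted estimator must therefore place a threshold between its values on the two sets.

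If $\mathcal D$ carries little weight, the data cannot reveal whether one mean in $\mathcal A$ is unusually high or one mean in $\mathcal B$ is unusually low. The following lemma makes this precise, using the truncated second moment method of sparse detection (cf. Ingster [7]).

**Lemma 3.1.** *Let $k\ge3$ and $z_k=\sqrt{\frac12\log k}-\sqrt{\log\log k}$. Suppose all cells of $\mathcal A\cup\mathcal B$ have the same weight $w_*$, and $\sum_{x\in\mathcal D}w_x\le w_*/(\log k)^3$. Then every restricted estimator $\delta$ satisfies*
$$\sqrt{R(\delta,W)}\ge z_k\Big(1-\frac4{\log k}\Big),\qquad \inf_{\theta\in\Theta}\min_xP_\theta\big(\sqrt{w_x}\,|\delta_x-\theta_x|<z_k\big)\le\frac12+\frac2{\log k}.$$

*Proof.* Rescale so that $w_*=1$. Put $s=2z_k>0$ and $c=2\sqrt{\log\log k}$, so that $s+c=\sqrt{2\log k}$. Let $\mathcal L=\{i+j\le k+1\}$, and let $\mathcal H$ consist of all cells of the matrix outside $\mathcal L\cup\mathcal D$. For $u\in\mathcal A$ and $v\in\mathcal B$ define
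$$\theta^0_x=s\,1\{x\in\mathcal H\},\qquad \theta^u_x=s\,1\{x\in\mathcal H\text{ or }x\succeq u\},\qquad \theta^v_x=s\,1\{x\notin\mathcal L\text{ and }x\not\preceq v\}.$$
Each is $s$ times the indicator of an upper set, and so lies in $\Theta$.

Outside $\mathcal D$ we have $\theta^u=\theta^0+se_u$ and $\theta^v=\theta^0-se_v$, where $e_x$ is the indicator of cell $x$. Pinsker's inequality therefore bounds the total variation distance by
$$\mathrm{TV}(P_{\theta^u},P_{\theta^0+se_u})\le\frac s2\Big(\sum_{x\in\mathcal D}w_x\Big)^{1/2}\le\frac1{\log k}.\tag{3.1}$$

The mixture $k^{-1}\sum_uP_{\theta^0+se_u}$ has likelihood ratio $k^{-1}\sum_u\xi_u$ with respect to $P_{\theta^0}$, where $\xi_u=\exp(sX_u-s^2/2)$. Let $\xi_u'=\xi_u1\{X_u\le s+c\}$. Under $P_{\theta^0}$,
$$E(\xi_u-\xi'_u)=1-\Phi(c)\le\tfrac12e^{-c^2/2},\qquad E(\xi_u')^2\le e^{s(s+c)-s^2/2}=ke^{-c^2/2}.$$
By independence,
$$E\Big|k^{-1}\sum_u\xi_u-1\Big|\le e^{-c^2/4}+e^{-c^2/2}\le\frac2{\log k}.$$
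So this mixture is within $1/\log k$ of $P_{\theta^0}$ in total variation. This bound and (3.1) hold in the same way for $\mathcal B$. Consequently the mixtures $\bar P=k^{-1}\sum_uP_{\theta^u}$ and $\bar Q=k^{-1}\sum_vP_{\theta^v}$ satisfy
$$\mathrm{TV}(\bar P,\bar Q)\le4/\log k.\tag{3.2}$$

Let $\tau$ be the point of $[0,s]$ nearest to $\max_{u\in\mathcal A}\delta_u$. Since $\delta$ is restricted, $\max_{\mathcal A}\delta_u\le\min_{\mathcal B}\delta_v$. Thus $|\delta_u-s|\ge s-\tau$ and $|\delta_v|\ge\tau$ for all $u$ and $v$. Since $\theta^u_u=s$ and $\theta^v_v=0$,
$$2\sqrt{R(\delta,W)}\ge E_{\bar P}(s-\tau)+E_{\bar Q}\,\tau\ge s\{1-\mathrm{TV}(\bar P,\bar Q)\}.$$
Likewise, twice the smallest coverage probability is at most
$$\bar P(\tau>s/2)+\bar Q(\tau<s/2)\le1+\mathrm{TV}(\bar P,\bar Q).$$
Both assertions follow from (3.2). □

**Example 3.1** (A design of rank two). Let $I=J=2k$ with $k\ge3$, let $\rho=\lceil8k^2(\log k)^3\rceil$, and take
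$$w_{ij}=\rho^{\,k+1-i-j}+\rho^{\,i+j-3k-1}.\tag{3.3}$$
Each term has rank one. The weight is $1+\rho^{-2k}$ on $\mathcal A\cup\mathcal B$. It is at most $2/\rho$ on $\mathcal D$, which has fewer than $4k^2$ cells. Lemma 3.1 gives $\kappa(W)\ge(\frac12-o(1))\log k$.

This design is extremely unbalanced. A higher rank allows the same effect with less imbalance.

**Theorem 3.1.** *There is an absolute constant $K_0$ with the following property. Suppose $r\ge2$ and the number $K$ in (2.1) is at least $K_0$. Put*
$$z=\sqrt{\tfrac12\log K}-2\sqrt{\log\log K}.$$
*Then there is an integer matrix $W\in\mathcal W(I,J,\Lambda,r)$ such that every restricted estimator $\delta$ satisfies*
$$\sqrt{R(\delta,W)}\ge z,\qquad \inf_{\theta\in\Theta}\min_xP_\theta\big(\sqrt{w_x}\,|\delta_x-\theta_x|<z\big)\le\frac12+\frac3{\log K}.$$

*Proof.* Take $k=\lfloor K/(\log K)^2\rfloor$ and $\rho=\lceil8k^2(\log k)^3\rceil$. For large $K$,
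$$2k\le\min(I,J),\qquad 2\le\rho\le K^2/2\le\Lambda/2,\qquad r\log\Lambda\ge K/2.$$
We first define $W$ on $\mathcal Q$.

*Case $r=2$.* Use (3.3). Its entries are $\rho^{-k}(\rho^t+\rho^{-t})$ with $|t|<2k$, so its imbalance is at most $\rho^{2k}$. For large $K$,
$$2k\log\rho\le4K/\log K\le K/4\le\log\Lambda.$$

*Case $r\ge3$.* Let $g=\lfloor(r-1)/2\rfloor\ge r/4$ and $\ell=\lfloor\log(\Lambda/2)/\log\rho\rfloor\ge1$. Then $\ell\ge\log\Lambda/(8\log K)$, and so $g\ell\ge K/(64\log K)\ge k$ for large $K$.

Partition $\{1,\dots,k\}$ into at most $g$ intervals of at most $\ell$ integers each. Put $U_{ij}=\rho^{k+1-i-j}$ if $i$ and $k+1-j$ lie in the same interval, and $U_{ij}=0$ otherwise. Each interval contributes a matrix of rank one, so $U$ has rank at most $g$. Set
$$w_{ij}=U_{ij}+U_{2k+1-i,\,2k+1-j}+1/\rho.$$
This matrix has rank at most $2g+1\le r$. The first two terms have disjoint supports and are at most $\rho^{\ell-1}$. Hence the imbalance is at most $\rho^\ell+1\le\Lambda$. The weight is $1+1/\rho$ on $\mathcal A\cup\mathcal B$ and at most $2/\rho$ on $\mathcal D$.

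In both cases $w_*\ge1$ and $\sum_{\mathcal D}w_x\le8k^2/\rho\le(\log k)^{-3}$. Extend $W$ to an $I\times J$ matrix by repeating its last row and column, and multiply by a power of $\rho$ to make the entries integers. Neither step changes the rank or the imbalance. Lemma 3.1 applies, and the conclusion follows since $\log k=\log K-2\log\log K+o(1)$. □

**Remark 3.1.** Hwang and Peddada [6] compare estimators through the coverage of the usual confidence interval after it is recentred. On these designs, recentring a 95% interval at any restricted estimator leaves coverage at most $\frac12+o(1)$ for some cell and some $\theta$, as $K\to\infty$.

## 4. An estimator that attains the bound

### 4.1. The block estimator

For $u\preceq v$, let $\mathrm{Av}[u,v]$ be the $W$-weighted average of $X$ over the rectangle $\{y:u\preceq y\preceq v\}$. Define
$$\delta^B_x=\max_{u\preceq x}\min_{v\succeq x}\mathrm{Av}[u,v].\tag{4.1}$$
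This is the block estimator of Fokianos et al. [5] and Deng and Zhang [3], with precision weights. It is restricted, because increasing $x$ enlarges the range of the maximum and shrinks that of the minimum.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $I,J,\Lambda,r\ge1$ and every $W\in\mathcal W(I,J,\Lambda,r)$,*
$$\sqrt{R(\delta^B,W)}\le\sqrt{\tfrac12\log K_*}+C,\qquad\text{where }K_*=\min\{K,\Gamma(W)\}.$$

As in [3] and [5], the error at $x$ is controlled by noise averages over rectangles with a corner at $x$. The new step is to show that the design limits how many of these rectangles are essentially different.

### 4.2. Covering the rectangles at a cell

The rank enters through the following lemma. Its proof adapts the determinant argument used to bound the eluder dimension of linear classes (Russo and Van Roy [13]).

**Lemma 4.1.** *Let $G$ be a $q\times q$ matrix of rank at most $r$ with entries in $[0,H]$. Suppose $G_{pp}\ge\eta>0$ and $\sum_{l<p}G_{lp}\le1$ for every $p$. Then*
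$$(1+\eta^2/2)^q\le(1+qH^2)^r.$$

*Proof.* Let the columns of $U$ be an orthonormal basis of the column space of $G$, and let $f_l'$ be the $l$th row of $U$. Write the $p$th column of $G$ as $Ug_p$. Then $G_{lp}=f_l'g_p$ and $\|g_p\|^2\le qH^2$.

Put $\lambda=1/(qH^2)$ and $V_p=\lambda\,\mathrm{Id}+\sum_{l<p}f_lf_l'$. We have
$$g_p'V_pg_p\le1+\sum_{l<p}G_{lp}^2\le2.$$
By the Cauchy–Schwarz inequality, $\eta^2\le(f_p'g_p)^2\le2f_p'V_p^{-1}f_p$. Therefore
$$\frac{\det V_{p+1}}{\det V_p}=1+f_p'V_p^{-1}f_p\ge1+\eta^2/2.$$
Multiply over $p$, and note that $V_1=\lambda\,\mathrm{Id}$ and $V_{q+1}=(1+\lambda)\mathrm{Id}$ have order at most $r$. □

Now fix a cell $x$ and rescale so that $w_x=1$. Consider either the quadrant $\{y\succeq x\}$, or the quadrant $\{y\preceq x\}$ with both indices reversed. Relabel it so that $x=(1,1)$. In either case the array of weights has rank at most $r$, and with $\Gamma=\Gamma(W)$ it satisfies
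$$w_{11}=1,\qquad 1/\Lambda\le w_{ij}\le\Lambda,\qquad w_{ij}\le\Gamma w_{i1}w_{1j}.\tag{4.2}$$
The *corner rectangle* $(a,b)$ is $\{i\le a,\ j\le b\}$. Its *mass* is $F(a,b)=\sum_{i\le a,j\le b}w_{ij}$.

**Lemma 4.2.** *Let $M\ge1$ and $0<\eta\le1$. There is a family of at most $22\,\eta^{-2}MK_*$ corner rectangles, each of mass at most $(1+\eta)M$, such that every corner rectangle of mass at most $M$ is contained in one of them.*

*Proof.* Start with $a_1=1$. Given $a_l$, let $b_l$ be the largest $b$ with $F(a_l,b)\le M$. Let $a_{l+1}-1$ be the largest $a$ with $F(a,b_l)\le(1+\eta)M$. Stop, with $N=l$, if $a_{l+1}$ exceeds the number of rows or if $F(a_{l+1},1)>M$.

If $F(a,b)\le M$, then $a_l\le a<a_{l+1}$ for some $l\le N$, and then $b\le b_l$. So the $N$ rectangles $(a_{l+1}-1,b_l)$ have the covering property. We bound $N$ in four ways.

*Dimensions.* The $a_l$ increase strictly. The $b_l$ decrease strictly, since $F(a_{l+1},b_l)>(1+\eta)M$ for $l<N$. Hence $N\le\min(I,J)$.

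*Imbalance.* By (4.2), $l(N+1-l)\le a_lb_l\le\Lambda M$. Taking $l=\lceil N/2\rceil$ gives $N\le2\sqrt{\Lambda M}$.

For the other two bounds we may assume $q=N-1\ge1$. Define
$$G_{lp}=\frac{F(a_{l+1},b_p)-F(a_l,b_p)}M\ge0,\qquad 1\le l,p\le q.$$
By construction $G_{pp}>\eta$, and $\sum_{l<p}G_{lp}\le F(a_p,b_p)/M\le1$.

*Cross-product ratio.* By (4.2) and $F(1,b_p)\le M$, we have $G_{pp}\le\Gamma\{F(a_{p+1},1)-F(a_p,1)\}$. Summing over $p$ gives $q\eta\le\Gamma F(a_N,1)\le\Gamma M$.

*Rank.* The matrix $MG$ is obtained by multiplying the weight array on the left and right by matrices of zeros and ones. So $G$ has rank at most $r$. Since $a_N,b_1\le\Lambda M$, its entries are at most $\Lambda a_Nb_1/M\le\Lambda^3M$. Also $q\le\Lambda M$. Lemma 4.1 and $\log(1+\eta^2/2)\ge\eta^2/3$ give
$$q\le3\eta^{-2}r\log(1+\Lambda^7M^3)\le21\,\eta^{-2}Mr\log(e\Lambda).$$

The four bounds together give $N\le22\,\eta^{-2}MK_*$. □

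### 4.3. Proof of Theorem 4.1

Fix $\theta\in\Theta$ and a cell $x$, rescale so that $w_x=1$, and let $\varepsilon=X-\theta$. In either relabelled quadrant put
$$S(a,b)=\sum_{\substack{i\le a,\ j\le b\\(i,j)\ne(1,1)}}w_{ij}\varepsilon_{ij},\qquad T=\max_{a,b}\frac{S(a,b)}{F(a,b)}\ge0.$$
The variable $S(a,b)$ is centred normal with variance $F(a,b)-1$.

By (4.1),
$$\min_{v\succeq x}\mathrm{Av}[x,v]\le\delta^B_x\le\max_{u\preceq x}\mathrm{Av}[u,x].$$
Since $\theta\in\Theta$ and $F\ge1$, it follows that
$$|\delta^B_x-\theta_x|\le|\varepsilon_x|+\max(T_1,T_2).\tag{4.3}$$
Here $T_1$ is $T$ for the lower quadrant, and $T_2$ is $T$ for the upper quadrant with $-\varepsilon$ in place of $\varepsilon$.

Consider first a corner rectangle $(A,B)$ of mass at most $y$, where $y>1$. For $\lambda>0$, the process $\max_{b\le B}e^{\lambda S(a,b)}$ is a submartingale in $a$, and $e^{\lambda S(A,b)/2}$ is a submartingale in $b$. Apply Doob's maximal inequality to the first and his $L^2$ inequality to the second. For $h>0$ this yields
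$$P\Big(\max_{a\le A,\,b\le B}S(a,b)\ge h\Big)\le\inf_{\lambda>0}4e^{-\lambda h}Ee^{\lambda S(A,B)}\le4\exp\Big\{-\frac{h^2}{2(y-1)}\Big\}.\tag{4.4}$$

Fix $0<\eta\le1$ and $t>0$. Put $M_l=(1+\eta)^l$, $y_l=M_{l+2}$ and $\zeta=t^2/(1+\eta)^4$. If $T\ge t$, then for some $l\ge0$ a rectangle of mass in $[M_l,M_{l+1})$ has $S\ge tM_l$. Lemma 4.2 with $M=M_{l+1}$, together with (4.4), gives
$$P(T\ge t)\le88\,\eta^{-2}K_*\sum_{l\ge0}y_l\exp\Big\{-\frac{\zeta y_l^2}{2(y_l-1)}\Big\}.$$

For $y>1$ we have $y^2/(y-1)\ge\max(4,y)$. Hence, when $\zeta\ge1$, the exponential is at most $e^{-2\zeta}e^{2-y_l/2}$. Moreover, $ye^{2-y/2}\le16/y$ and $\sum_l1/y_l\le1/\eta$. Therefore
$$P(T\ge t)\le1408\,\eta^{-3}K_*\,e^{-2\zeta}.$$
This also holds when $\zeta<1$, because the right side then exceeds one.

A union bound over the two quadrants and integration of the tail give
$$E\max(T_1,T_2)^2\le\tfrac12(1+\eta)^4\{1+\log(2816\,\eta^{-3}K_*)\}.$$
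Let $L=\log K_*$ and choose $\eta=1/(1+L)$. Since $(1+\eta)^4\le1+15\eta$, the right side is at most
$$L/2+C_1\{1+\log(1+L)\}\le\big(\sqrt{L/2}+C_2\big)^2$$
for absolute constants $C_1$ and $C_2$. Minkowski's inequality applied to (4.3) completes the proof. □

Theorems 2.1, 3.1 and 4.1 together give the following.

**Corollary 4.1.** *(a) There is an absolute bound on $\kappa(W)$ over all designs, of any size and imbalance, for which the algorithm stops after one cycle for all data. These include all designs of rank one.*

*(b) As $K\to\infty$, uniformly in $I$, $J$, $\Lambda$ and $r\ge2$,*
$$\sup_{W\in\mathcal W(I,J,\Lambda,r)}\kappa(W)=\left(\tfrac12+o(1)\right)\log K.$$
*The same formula holds with $R(\delta^B,W)$ in place of $\kappa(W)$.*

## 5. Illustration

Table 1 lists some cases of Corollary 4.1.

**Table 1.** *Worst-case value of $\kappa(W)$. Features not mentioned are unrestricted.*

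| Class of designs | Worst-case $\kappa(W)$ |
|---|---|
| Rank one, or reverse regular of order two | $O(1)$ |
| Rank at most a fixed $r\ge2$, imbalance at most $\Lambda\to\infty$ | $(\frac12+o(1))\log\log\Lambda$ |
| Imbalance at most $\Lambda\to\infty$ | $(\frac14+o(1))\log\Lambda$ |
| Size $m\times m$ with $m\to\infty$, rank at most two | $(\frac12+o(1))\log m$ |
| Size $m\times m$ with $m\to\infty$ | $(\frac12+o(1))\log m$ |

The next two examples show that the choice of estimator in Section 4 matters.

**Example 5.1** (The row and column estimator at rank one). Let $I=2$ and $J=N+1$, with $w_{ij}=1$ for $j\le N$ and $w_{iJ}=N$. Take $\theta=0$.

The second row of $\mathfrak C_W(X)$ has entries $X_{2j}+\frac12(X_{1j}-X_{2j})_+$. Their means are positive, and equal $1/(2\sqrt\pi)$ for $j\le N$. By (2.2), the last entry of an isotonic fit is at least the overall weighted average. Hence $E(\tilde\theta_1)_{2J}\ge1/(4\sqrt\pi)$.

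The last entry of a fit is also at least the last entry of its input, so $E(\tilde\theta_2)_{2J}\ge EX_{2J}=0$. The final estimator thus has bias at least $1/(8\sqrt\pi)$ in a cell of variance $1/N$, and
$$R\big((\tilde\theta_1+\tilde\theta_2)/2,\ W\big)\ge N/(64\pi).$$
On the same designs, $R(\delta^B,W)$ is bounded.

**Example 5.2** (The RMLE). Let $I=J=m\ge2$ and $\theta=0$. Give weight $1$ to cell $(m,m)$, weight $1/m$ to each cell with $i+j=m+1$, and weight $1/m^2$ to all other cells. The total weight is at most $3$.

The RMLE at $(m,m)$ is the largest weighted average over nonempty upper sets (Robertson et al. [12], Theorem 1.4.4). One such set consists of all cells with $i+j>m+1$, together with the cells on $i+j=m+1$ where $X_{ij}>0$. Its weighted sum has expectation $\sqrt{m/(2\pi)}$. The positive part of the RMLE at $(m,m)$ therefore has mean at least $\frac13\sqrt{m/(2\pi)}$, and
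$$R(\mathrm{RMLE},W)\ge m/(18\pi).$$
In comparison, $R(\delta^B,W)\le(\frac12+o(1))\log m$.

## 6. Discussion

For simple orders on rows and columns, the rank one condition of Teoh et al. [14] can be weakened to reverse regularity and no further. On that class of normal designs, the restrictions can be imposed at a bounded cost in every cell. No such guarantee holds over designs of rank two, regardless of the estimator or the amount of computation.

The unavoidable loss grows slowly. Our examples require large tables, and we have not optimized the absolute constants. Theorem 4.1 shows that the extreme imbalance of Example 3.1 is necessary for a large loss at low rank. The avoidable losses in Section 5 grow much faster.

Corollary 4.1(b) concerns the worst design in a class. It does not determine $\kappa(W)$ for each $W$, nor does it show that the block estimator is optimal for each $W$. The risk results also assume independent normal cells with known precisions, so dependent cells, such as the cumulative proportions analyzed in [14], would need a separate treatment.
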